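\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sharp Measurement Quantization Bounds for Finite POMDP Approximations of Controlled Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many measurement levels a finite POMDP needs in order to approximate a controlled diffusion observed through a bounded sensor in $M$-dimensional white noise. The horizon is finite, the costs are bounded, and the observation increments over steps of length $h$ are normalized and quantized one at a time. (i) For every fixed finite quantizer, we find the exact limit as $h\to0$ of the largest loss of optimal cost over all models with given sensor and cost bounds. It is an explicit function of a barycentric transport cost between the Gaussian law and its quantization. (ii) For small $h$, the loss is of second order in the cell diameter, up to a Gaussian tail term, with a constant that depends neither on $h$ nor on the shape of the cells. An explicit $n$-level quantizer loses $O(n^{-2/M})$. (iii) In one fixed smooth nondegenerate model, every $n$-level scheme with at least two time steps loses a constant times $n^{-2/M}$ or more, even if it is randomized and adapts to past symbols. (iv) For $M=1$, the Lloyd--Max quantizer has limiting worst-case loss at least of order $n^{-3/2}$, and so is not of optimal order.
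\end{abstract}

\section{Introduction}

To solve a partially observed diffusion control problem on a computer, one usually replaces it by a partially observable Markov decision process (POMDP) with finitely many measurement values. Two approximations then interact. As the time step decreases, each measurement carries less information and the number of quantization errors grows. It is not obvious whether the measurement alphabet must grow as well.

Existence of optimal controls goes back to Fleming and Pardoux \cite{FP}, and convergence of time discretizations is proved in \cite{LTT,PY}. Demirci, Pradhan and Y\"uksel \cite{DPY} show that an Euler--Maruyama POMDP with quantized measurements yields near optimal policies. For the quantization step they use total variation bounds on the measurement channel from \cite{YL,KBY}; see also \cite{DKY}. Such bounds are of first order in the cell diameter $L$ and accumulate over the stages. The estimate in \cite[Section 5.3]{DPY} is $\frac12N(N+1)\|c\|_\infty\alpha_{\mathbb Y}L$. Here $N=T/h$ is the number of stages, and $\alpha_{\mathbb Y}$ has order $h^{-(M+1)/2}$ for $M$-dimensional measurements. With a stage cost of order $h$ and $L=\ell\sqrt h$, the estimate has order
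\begin{equation}\label{eq:old}
\ell\,h^{-1-M/2}.
\end{equation}
We determine how far it can be improved.

In estimation problems, the effect of quantizing weak signals is usually measured by the Fisher information that the quantizer retains. See Newton \cite{Newton} for continuous-time Bayesian estimation and \cite{PWO} for parameter estimation. A bound valid for all costs is instead a question about deficiency in the sense of Le Cam \cite{LeCam}, with the added feature that the signal reacts to past decisions. We borrow two ideas from that literature. Carter \cite{Carter} uses linear interpolation to rebuild continuous observations from binned data. Brown and Zhang \cite{BZ} and Ray and Schmidt-Hieber \cite{RS} bound deficiencies from below by adding many small advantages and applying a threshold. The quantity that appears in our answer is an operator norm version of the barycentric transport cost of \cite{GRST,ACJ}. Our use of duality for it is related to \cite{WZ}. Barycentric splitting also underlies dual quantization \cite{PW}.

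\subsection*{Contributions}
Suppose that the sensor is bounded by $G$ and the total cost lies in $[0,1]$. Let $\Delta_h(\psi)$ be the largest possible increase in optimal cost when each normalized observation increment is passed through a quantizer $\psi$.
\begin{enumerate}
\item \textbf{The Exact Worst-Case Loss.} For each fixed finite quantizer, Theorem~\ref{thm:exact} gives
\[
\lim_{h\to0}\Delta_h(\psi)=2\Phi\bigl(\tfrac12G\sqrt T\,w(\psi)\bigr)-1,
\]
where $\Phi$ is the normal distribution function and $w(\psi)$ is the transport cost \eqref{eq:w}. The worst-case models depend on $h$, and their Lipschitz and ellipticity constants are not uniform. The formula is thus the best limiting bound that uses only $G$, $T$, $\psi$ and the size of the cost.

\item \textbf{A Second Order Bound, Uniform in the Step Size.} Suppose that the cells meeting the ball of radius $R$ have diameter at most $\ell$. For $h\le G^{-2}$ and every $a<1/4$, Theorem~\ref{thm:second} replaces \eqref{eq:old} by $CG\sqrt T(\ell^2+e^{-aR^2})$. The cells may be arbitrary Borel sets. Neither the exponent $2$ nor the number $1/4$ can be increased.

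\item \textbf{The Number of Levels.} An explicit $n$-level quantizer loses $O(n^{-2/M})$ for all $h\le G^{-2}$. Theorem~\ref{thm:fixed} gives a matching lower bound in a single model, for every $N\ge2$ and for quantizers that may depend on the model, the step and the past symbols. For $M=1$, the quantizer with the largest Fisher information has limiting worst-case loss at least of order $n^{-3/2}$, whereas the optimal order is $n^{-2}$.
\end{enumerate}

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} proves the exact formula, Section~\ref{sec:second} the second order bound, and Section~\ref{sec:levels} the results on the number of levels.

\section{Partially Observed Control Model and Quantized Measurements}\label{sec:model}

Fix $T,G>0$ and $M\ge1$. The state $X_t\in\R^d$ and the observation $Y_t\in\R^M$ satisfy
\begin{equation}\label{eq:model}
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad dY_t=g(X_t)\,dt+dB_t,
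\end{equation}
with $X_0=x$ and independent Wiener processes $W,B$. A policy $\gamma$ has cost
\[
J_T(\gamma)=\E\Bigl[\int_0^Tc(X_t,U_t)\,dt+c_T(X_T)\Bigr].
\]
We write $J_T^*$ for the infimum over wide-sense admissible policies \cite{FP}. These include all policies adapted to $Y$.

\begin{assumption}\label{as:model}
The action set $\U$ is a compact metric space. The functions $b,\sigma,g,c,c_T$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The matrix $\sigma\sigma^\top$ is uniformly positive definite. Moreover,
\[
|g|\le G,\qquad c,c_T\ge0,\qquad T\|c\|_\infty+\|c_T\|_\infty\le1 .
\]
\end{assumption}

Up to normalization, these are the hypotheses of \cite{DPY}. Let $\cM_G$ be the class of all such models, with any $d$, $\U$ and $x$.

\subsection{Discrete-Time Approximations}

Let $h=T/N$. The $k$th measurement is the normalized increment
\[
Z_k=h^{-1/2}(Y_{kh}-Y_{(k-1)h})=\theta_k+\zeta_k,
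\]
where the $\zeta_k$ are independent standard Gaussian vectors. A discrete-time policy selects the action $U_k$, used on $[kh,(k+1)h)$, as a measurable function of $Z_1,\dots,Z_k$ and an independent random seed $\omega$.

In the \emph{sampled diffusion}, the state follows \eqref{eq:model}, the cost is $J_T$, and $\theta_k=h^{-1/2}\int_{(k-1)h}^{kh}g(X_t)\,dt$. In the \emph{Euler--Maruyama POMDP} of \cite{DPY},
\[
X^{EM}_{k+1}=X^{EM}_k+b(X^{EM}_k,U_k)h+\sigma(X^{EM}_k)(W_{(k+1)h}-W_{kh}),
\]
and $\theta_k=\sqrt h\,g(X^{EM}_{k-1})$. Its stage cost at $(x,u)$ is the expected running cost of the diffusion over one step from $x$ with action $u$, and its terminal cost is $c_T$.

In both systems, once a policy is fixed, $\theta_k$ is a function of $(W,\omega,Z_1,\dots,Z_{k-1})$ with $|\theta_k|\le G\sqrt h$. The total cost is a $[0,1]$-valued function of $(W,\omega,Z_1,\dots,Z_N)$. The following result is used only in Corollary~\ref{cor:final}.

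\begin{theorem}[{\cite[Theorem 5 and its proof]{DPY}}]\label{thm:DPY}
For each model in $\cM_G$ there is a function $\tilde\epsilon(h)$, tending to $0$ with $h$, such that every $\varepsilon$-optimal policy of the Euler--Maruyama POMDP satisfies $J_T(\gamma)\le J_T^*+\tilde\epsilon(h)+\varepsilon$.
\end{theorem}

An $n$-level \emph{quantizer} is a Borel map $\psi:\R^M\to\{1,\dots,n\}$. Let $J_h^*$ be the optimal discrete-time cost. Let $J_h^*(\psi)$ be the optimal cost when the controller receives only the symbols $I_k=\psi(Z_k)$. Define
\[
\Delta_h(\psi):=\sup_{\cM_G}\bigl(J_h^*(\psi)-J_h^*\bigr).
\]
Every statement about $\Delta_h$ below holds for each of the two discrete-time systems.

\subsection{Reconstructions and the Transport Cost}

Let $\mu_\theta=\mathcal N(\theta,\mathrm{Id})$, $\mu=\mu_0$ and $L_\theta(z)=e^{\theta\cdot z-|\theta|^2/2}$. The cells, their masses and their centroids are
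\[
Q_i=\psi^{-1}(i),\qquad p_i=\mu(Q_i),\qquad s_i=p_i^{-1}\int_{Q_i}z\,d\mu .
\]
Null cells are never observed and are ignored. We put $s(z)=s_{\psi(z)}$.

A \emph{reconstruction} is a family $\phi=(\phi_i)$ of Borel functions with $\phi_i\ge0$, $\sum_i\phi_i=1$ and $\int\phi_i\,d\mu=p_i$. On receiving the symbol $i=\psi(Z)$, it draws $Z'$ from the law $\phi_i\mu/p_i$. If $Z\sim\mu$, then $Z'\sim\mu$, and the law of $Z$ given $Z'=z$ is $\sum_i\phi_i(z)\mu(\cdot\mid Q_i)$. Expectations involving $(Z,Z')$ refer to this case. The bias of the reconstruction is
\[
v_\phi(z):=z-\sum_i\phi_i(z)s_i=\E[Z'-Z\mid Z'=z],
\]
and we define
\begin{equation}\label{eq:w}
w(\psi)^2:=\inf_\phi\ \lambda_{\max}\Bigl(\int v_\phi v_\phi^\top\,d\mu\Bigr).
\end{equation}
The centroids are bounded, so $w(\psi)>0$.

If the input has law $\mu_\theta$, the output has the following density with respect to $\mu_\theta$:
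\[
1+\epsilon_\theta(z):=L_\theta(z)^{-1}\sum_i\phi_i(z)\frac{\mu_\theta(Q_i)}{p_i}=\E\bigl[e^{\theta\cdot(Z-Z')}\mid Z'=z\bigr].
\]
For $|\theta|\le1$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\epsilon_\theta(z)+\theta\cdot v_\phi(z)|\le|\theta|^2\,\E\bigl[|Z-Z'|^2e^{|Z-Z'|}\mid Z'=z\bigr].
\end{equation}
Both $Z$ and $Z'$ are standard Gaussian. Each moment of $e^{|Z-Z'|}$ and of $L_\theta(Z')$ is therefore bounded uniformly in $\psi$, $\phi$ and $|\theta|\le1$.

\section{Main Results: The Exact Worst-Case Loss}\label{sec:main}

Write $H(x)=2\Phi(x/2)-1$. We first estimate the loss incurred when an arbitrary policy is run on reconstructed measurements.

\begin{lemma}\label{lem:sim}
For a reconstruction $\phi$, let $\chi_j=\sup_{|\theta|\le G\sqrt h}\int|\epsilon_\theta|^j\,d\mu_\theta$. Then:
\begin{enumerate}
\item[(i)] $\Delta_h(\psi)\le\sqrt{N\chi_2/2}$.
\item[(ii)] For every $\eta>0$, $\Delta_h(\psi)\le H(\sqrt{\eta+N\chi_2})+C_\eta N(\chi_3+\chi_2^2)$, where $C_\eta$ depends only on $\eta$.
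\end{enumerate}
\end{lemma}

\begin{proof}
Fix a model and an unquantized policy, and let $P$ be the law of $(W,\omega,Z_1,\dots,Z_N)$. Now feed the same policy with reconstructions $Z'_k$, drawn with fresh randomness. This defines a quantized policy. Let $P'$ be the resulting law of $(W,\omega,Z_1',\dots,Z_N')$.

The total cost and the means $\theta_k$ are the same functions of the coordinates in the two cases. Hence $dP'/dP=\Lambda_N$, where
\[
\Lambda_k=\prod_{j\le k}\bigl(1+\epsilon_{\theta_j}(Z_j)\bigr).
\]
The expected costs differ by at most $\sup_E|P(E)-P'(E)|=\E_P(1-\Lambda_N)^+$. By the chain rule, the relative entropy of $P'$ with respect to $P$ is at most $N\log(1+\chi_2)$. Pinsker's inequality gives (i).

For (ii) we use a discrete form of the volatility comparison argument of \cite{EJS}. With $\zeta$ a standard normal variable, put
\[
F(\tau,x)=\E\bigl(1-xe^{\sqrt\tau\zeta-\tau/2}\bigr)^+ .
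\]
Then $F(\tau,x)\ge(1-x)^+$, $F(\tau,1)=H(\sqrt\tau)$ and $F_\tau=\frac12x^2F_{xx}\ge0$. In the variable $\log x$, $F$ is a Gaussian convolution of a bounded function. Thus $F_{\tau\tau}$ and $x^j\partial_x^jF$, $j\le3$, are bounded on $\{\tau\ge\eta\}$. It follows that, for all $\epsilon>-1$,
\[
F(\tau,x(1+\epsilon))\le F(\tau,x)+\epsilon xF_x(\tau,x)+\epsilon^2F_\tau(\tau,x)+C_\eta|\epsilon|^3 .
\]
Here we use Taylor's formula for $|\epsilon|\le1/2$ and boundedness otherwise.

Under $P$, the variable $\epsilon_{\theta_k}(Z_k)$ has mean zero given $(W,\omega,Z_1,\dots,Z_{k-1})$. With $\tau_k=\eta+(N-k)\chi_2$ and a larger $C_\eta$, we obtain
\[
\E_PF(\tau_k,\Lambda_k)\le\E_PF(\tau_{k-1},\Lambda_{k-1})+C_\eta(\chi_3+\chi_2^2).
\]
Summing over $k$ proves (ii).
\end{proof}

The worst-case models are built from the dual of \eqref{eq:w}.

\begin{lemma}\label{lem:dual}
The infimum in \eqref{eq:w} is attained. Moreover, there are a matrix $A\succeq0$ of trace one, a function $v\in L^2(\mu;\R^M)$ and numbers $\lambda_i$ with $\sum_ip_i\lambda_i=0$ such that the function
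\[
\kappa(u):=\max_i\,(u^\top As_i-\lambda_i)
\]
satisfies
\[
\int v^\top Av\,d\mu=w(\psi)^2,\qquad\int\bigl(v^\top Az-\kappa(v)\bigr)\,d\mu\ge w(\psi)^2 .
\]
\end{lemma}

\begin{proof}
Reconstructions form a convex weakly compact subset of $L^2(\mu;\R^n)$. The function $\int v_\phi^\top Av_\phi\,d\mu$ is convex and weakly lower semicontinuous in $\phi$, and linear in $A$. Its maximum over the matrices $A\succeq0$ of trace one is the eigenvalue in \eqref{eq:w}. By the minimax theorem \cite{Sion}, it has a saddle point $(\phi^*,A)$ with value $w(\psi)^2$.

Set $v=v_{\phi^*}$. Differentiating along the segment from $\phi^*$ to any $\phi$ gives $\int v^\top A(v_\phi-v)\,d\mu\ge0$, that is,
\[
\int\sum_i\phi_i\,v^\top As_i\,d\mu\le\int v^\top Az\,d\mu-w(\psi)^2 .
\]
Reconstructions are exactly the couplings of $\mu$ and $(p_i)$. By Kantorovich duality, the maximum of the left side equals the infimum of $\int\kappa(v)\,d\mu$ over the hyperplane $\sum_ip_i\lambda_i=0$. On that hyperplane the integral tends to infinity with $|\lambda|$, so the infimum is attained.
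\end{proof}

\begin{theorem}\label{thm:exact}
For every fixed quantizer $\psi$ with finitely many levels,
\[
\lim_{h\to0}\Delta_h(\psi)=2\Phi\bigl(\tfrac12G\sqrt T\,w(\psi)\bigr)-1 .
\]
The limit is unchanged if the supremum defining $\Delta_h$ is restricted to $d=4$.
\end{theorem}

\begin{proof}
Write $w=w(\psi)$.

\emph{Step 1: the upper bound.} Take a minimizer in \eqref{eq:w}. By \eqref{eq:taylor} and the bound $|L_\theta(z)-1|\le C|\theta|e^{2|z|}$ for $|\theta|\le1$,
\[
\chi_2\le G^2hw^2+O(h^{3/2}),\qquad\chi_3=O(h^{3/2}).
\]
Letting $h\to0$ and then $\eta\to0$ in Lemma~\ref{lem:sim}(ii) gives $\limsup\Delta_h(\psi)\le H(G\sqrt Tw)$.

\emph{Step 2: an auxiliary decision problem.} Take $A,v,\lambda,\kappa$ from Lemma~\ref{lem:dual}. For large $K$, set $\U=\{|u|\le K\}$, $\bar v=v\one_{\{|v|\le K\}}$ and
\[
m=\int\bigl(\bar v^\top Az-\kappa(\bar v)\bigr)\,d\mu,\qquad\varsigma^2=\int\bar v^\top A\bar v\,d\mu .
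\]
Then $m,\varsigma>0$ and $\liminf_{K\to\infty}m/\varsigma\ge w$.

Let $e_j$ be orthonormal eigenvectors of $A$, with eigenvalues $a_j$. Let $\xi_2,\dots,\xi_{N-1}$ be independent, each taking the values $e_j$ and $-e_j$ with probability $a_j/2$ apiece. They are centered unit vectors with covariance $A$. The measurements are
\[
Z_k=G\sqrt h\,\xi_k+\zeta_k\quad(2\le k\le N-1),\qquad Z_1=\zeta_1,\quad Z_N=\zeta_N.
\]
Define
\[
S=\sum_{k=2}^{N-1}\bigl(\sqrt h\,\xi_k\cdot U_k-Gh\,\kappa(U_k)\bigr),\qquad V=h\sum_{k=2}^{N-1}U_k^\top AU_k .
\]
Let $q=GTm/2$ and $0<\eta<q$. The cost is $1-f(S,V)$, where $f$ is Lipschitz and
\[
\one_{\{S\ge q+\eta,\ V\le T\varsigma^2+\eta\}}\le f(S,V)\le\one_{\{S\ge q,\ V\le T\varsigma^2+2\eta\}} .
\]

Without quantization, use $U_k=\bar v(Z_k)$. Expanding the likelihood gives
\[
\E[\xi_k\cdot\bar v(Z_k)]=\E\bigl[\xi_k\cdot\bar v(\zeta_k)L_{G\sqrt h\xi_k}(\zeta_k)\bigr]=G\sqrt h\int\bar v^\top Az\,d\mu+O(h).
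\]
The summands of $S$ are thus independent and of size $O(\sqrt h)$, with mean $Ghm+O(h^{3/2})$ and variance $h\varsigma^2+O(h^{3/2})$. Hence $S\to\mathcal N(2q,T\varsigma^2)$ in law. Also $V\to T\varsigma^2$ in probability. Therefore
\begin{equation}\label{eq:full}
\liminf_{h\to0}\E f(S,V)\ge\Phi\Bigl(\frac{q-\eta}{\varsigma\sqrt T}\Bigr).
\end{equation}

Now consider any quantized policy, and condition on its seed and on all the symbols. This fixes the actions and $V$, and the $\xi_k$ remain independent. We have
\[
\mu_{G\sqrt h\xi}(Q_i)=p_i\bigl(1+G\sqrt h\,\xi\cdot s_i+O(h)\bigr).
\]
So $\xi_k$ has conditional mean $G\sqrt h\,As_{I_k}+O(h)$ and conditional covariance $A+O(\sqrt h)$. By the definition of $\kappa$, the conditional mean of $S$ is at most
\[
Gh\sum_{k=2}^{N-1}\lambda_{I_k}+O(\sqrt h).
\]
This bound does not involve the policy. It tends to zero in probability, because $\sum_ip_i\lambda_i=0$.

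The conditional variance of $S$ is $V+O(\sqrt h)$, and its summands are $O(\sqrt h)$. If this variance exceeds $\sqrt h$, the Berry--Esseen theorem gives a normal approximation with error $O(h^{1/4})$. Otherwise, by Chebyshev's inequality, $S$ exceeds its conditional mean by $q-\eta$ with probability $O(\sqrt h)$. Consequently, uniformly over quantized policies,
\begin{equation}\label{eq:quant}
\E f(S,V)\le1-\Phi\Bigl(\frac{q-\eta}{\sqrt{T\varsigma^2+3\eta}}\Bigr)+o(1).
\end{equation}
As $\eta\to0$, the gap between \eqref{eq:full} and \eqref{eq:quant} tends to $H(G\sqrt T\,m/\varsigma)$. As $K\to\infty$, this has lower limit at least $H(G\sqrt Tw)$.

\emph{Step 3: realization in $\cM_G$.} Fix $K$, $\eta$ and $h$. Choose step functions $\bar\xi_k$ on $\R$, with finitely many jumps, that map a standard normal variable to a vector with the law of $(\xi_2,\dots,\xi_{N-1})$. For $0<\rho<h/4$, let $\xi_k^\rho$ be a mollification of $\bar\xi_k$ at scale $\rho$. For $1\le k\le N$, choose a smooth $\beta_k:\R\to[0,1]$ that equals $1$ on $[(k-1)h-\rho,kh-3\rho]$ and is supported in $((k-1)h-2\rho,kh-2\rho)$.

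For $\delta>0$, let the state $(\tau,y,S,V)$ start at the origin and solve
\begin{align*}
d\tau&=dt+\delta\,dW^1,\qquad dy=\bigl(\delta+h^{-1/2}\beta_1(\tau)\bigr)\,dW^2,\\
dS&=\sum_{k=2}^{N-1}\beta_{k+1}(\tau)\bigl(h^{-1/2}\xi_k^\rho(y)\cdot U_t-G\kappa(U_t)\bigr)\,dt+\delta\,dW^3,\\
dV&=\sum_{k=2}^{N-1}\beta_{k+1}(\tau)\,U_t^\top AU_t\,dt+\delta\,dW^4 .
\end{align*}
Take $g=G\sum_{k=2}^{N-1}\beta_k(\tau)\xi_k^\rho(y)$, $c=0$ and $c_T=1-f(S,V)$. The $\beta_k$ have disjoint supports, so this model belongs to $\cM_G$.

Let $\delta\to0$ and then $\rho\to0$. In both discrete-time systems, $\tau$ converges to the time variable, and from time $h$ onward $y$ converges to $y_*=W_h^2/\sqrt h$. Almost surely $y_*$ is not a jump point of any $\bar\xi_k$. Put $\xi_k=\bar\xi_k(y_*)$. The means $\theta_k$ do not depend on the actions, and they converge in probability to those of Step 2. So the conditional law of $(Z_k)$ given $W$ converges in total variation, in probability. The terminal pair $(S,V)$ converges in probability to that of Step 2, uniformly in the action sequence.

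Expected costs therefore converge uniformly over policies, quantized or not. Thus $\Delta_h(\psi)$ is at least the difference of the two optimal costs in Step 2, and the lower bound follows.
\end{proof}

\section{A Second Order Bound for Arbitrary Cells}\label{sec:second}

We now bound the loss for a given step size, under the following condition.

\begin{assumption}\label{as:cells}
There are $\ell>0$ and $R\ge0$ such that, whenever $|z|<R$, the cell containing $z$ has diameter at most $\ell(1+|z|^2)$.
\end{assumption}

This covers a ball cut into Borel sets of diameter at most $\ell$, together with an overflow cell, as in \cite{DPY}. Redrawing a point inside its own cell leaves the bias $z-s(z)$, which is of order $\ell$. We cancel it by a linear correction that preserves cell averages, as in finite volume schemes \cite{vL}. The corrected kernel is signed, and a smoothing step makes it positive.

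\begin{lemma}\label{lem:coupling}
Suppose Assumption~\ref{as:cells} holds. Let $p>2$ and $0<a<1/(2p)$. There is a reconstruction with
\[
\|v_\phi\|_{L^p(\mu)}+\|Z-Z'\|_{L^{2p}}^2\le C\bigl(\ell^2+e^{-aR^2}\bigr),
\]
where $C$ depends only on $M,p,a$.
\end{lemma}

\begin{proof}
We will choose a constant $\Gamma\ge2$ depending only on $M$. The positive constants $c_1,C_1,c_2$ below depend on $M$ but not on $\Gamma$. We may assume $R\ge2$ and $4\Gamma\ell^{1/4}\le10^{-4}$, since otherwise $\phi_i\equiv p_i$ suffices. Put $r=\Gamma\ell$ and $R_0=\min(R-1,\ell^{-1/4})$. Let $\iota(z)=z$, and let $\sP(z,\cdot)=\mu(\cdot\mid Q_{\psi(z)})$ be the kernel that averages over cells.

Call $Q_i$ \emph{inner} if it contains a point $z_i$ with $|z_i|\le R_0$. For such a cell put $r_i=r(1+|z_i|^2)$, so that
\begin{equation}\label{eq:small}
r_i(1+|z_i|)\le10^{-4}.
\end{equation}
On the ball $\Ball(z_i,2r_i)$, both $1+|z|^2$ and the Gaussian density vary by a factor of at most $1.1$. Every cell meeting $\Ball(z_i,r_i)$ has diameter at most $2r_i/\Gamma$. Let $\nu_i$ be $\mu$ conditioned on the union of these cells. This union lies between $\Ball(z_i,r_i)$ and $\Ball(z_i,2r_i)$.

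\emph{Step 1: the linear correction.} We have $\Cov_{\nu_i}(\iota)\succeq4c_1r_i^2\,\mathrm{Id}$, and $|s-\iota|\le2r_i/\Gamma$ holds $\nu_i$-almost surely. For large $\Gamma$ it follows that
\[
\Sigma_i:=\Cov_{\nu_i}(s)\succeq c_1r_i^2\,\mathrm{Id}.
\]
Let $\bar s_i=\int s\,d\nu_i$. For $z$ in an inner cell $Q_i$, define the signed measure
\[
\sD(z,dy)=(z-s_i)^\top\Sigma_i^{-1}\bigl(s(y)-\bar s_i\bigr)\,\nu_i(dy).
\]
Put $\sD(z,\cdot)=0$ on the union $O$ of the other cells. Directly from the definition,
\begin{equation}\label{eq:D}
\sD1=0,\qquad\mu\sD=0,\qquad\sD\sP=\sD,\qquad(\sP+\sD)\iota=\iota-(\iota-s)\one_O .
\end{equation}
The last identity uses $\int(s-\bar s_i)\iota^\top d\nu_i=\Sigma_i$, which holds because $\nu_i$ is obtained by conditioning on whole cells. Moreover,
\begin{equation}\label{eq:Dsize}
|\sD|(z,\cdot)\le(C_1/\Gamma)\,\nu_i\qquad(z\in Q_i).
\end{equation}

\emph{Step 2: a smoothing kernel.} For $\zeta\sim\mu$, let $\sS(z,\cdot)$ be the law of
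\[
F_z(\zeta)=z\cos\vartheta+\zeta\sin\vartheta,\qquad\vartheta=r(1+|z|^2+|\zeta|^2).
\]
This is the first component of a map of $(z,\zeta)$ that rotates each centered sphere in $\R^{2M}$. Hence $\mu\sS=\mu$. The term $\zeta\sin\vartheta$ is odd in $\zeta$, and $|F_z(\zeta)-z|\le\vartheta(|z|+|\zeta|)$. Therefore
\begin{equation}\label{eq:S}
\|\sS\iota-\iota\|_{L^p(\mu)}\le Cr^2,\qquad\|F_Z(\zeta)-Z\|_{L^{2p}}\le Cr .
\end{equation}

We claim that $\sS(z,\cdot)\ge c_2\nu_i$ when $z$ lies in an inner cell $Q_i$. For $|\zeta|\le8$ we have $0.9r_i\le\vartheta\le66r_i$. By \eqref{eq:small}, $\sin\vartheta\ge0.8r_i$ and $|z|(1-\cos\vartheta)\le r_i$. If $y\in\Ball(z_i,2r_i)$, then $|y-z|\le3r_i$, so on the sphere $|\zeta|=8$,
\[
\zeta\cdot(F_z(\zeta)-y)\ge8(6.4-1-3)r_i>0 .
\]
By Brouwer's theorem,\footnote{A continuous vector field on a closed ball that points strictly outward on the boundary has a zero.} $F_z$ maps $\{|\zeta|\le8\}$ onto a set containing $\Ball(z_i,2r_i)$. Differentiation shows that $F_z$ is $210r_i$-Lipschitz on $\{|\zeta|\le8\}$. A Borel set $E\subset\Ball(z_i,2r_i)$ therefore has a preimage in $\{|\zeta|\le8\}$ of volume at least $(210r_i)^{-M}\operatorname{vol}(E)$. The Gaussian density is bounded below there, and the density of $\nu_i$ is at most a constant times $r_i^{-M}$. This proves the claim.

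\emph{Step 3: positivity.} Since $\nu_i\sP=\nu_i$, the claim and \eqref{eq:Dsize} allow us to fix $\Gamma$ so that $|\sD|\le\frac12\sS\sP$. Define
\[
\bar\sS=\sum_{j\ge0}2^{-j-1}\sS^j,\qquad\sK=\bar\sS(\sP+\sD).
\]
From $\bar\sS\sS\le2\bar\sS$ we get $|\bar\sS\sD|\le\bar\sS\sP$, and hence
\begin{equation}\label{eq:K}
0\le\sK\le2\bar\sS\sP .
\end{equation}
By \eqref{eq:D}, $\sK1=1$, $\mu\sK=\mu$ and $\sK\sP=\sK$. Thus $\phi_i=\sK(\cdot,Q_i)$ is a reconstruction, and $\sK$ is the conditional law of $Z$ given $Z'$.

\emph{Step 4: the estimates.} The set $O$ is a union of cells contained in $\{|z|>R_0\}$. For $q\ge1$, Jensen's inequality gives
\[
\|(\iota-s)\one_O\|_{L^q(\mu)}\le2t_q,\qquad t_q:=\|\iota\one_{\{|z|>R_0\}}\|_{L^q(\mu)} .
\]
The kernel $\sS$ contracts $L^p(\mu)$, so $\|\sS^j\iota-\iota\|_{L^p(\mu)}\le Cjr^2$. By \eqref{eq:D},
\[
\|v_\phi\|_{L^p(\mu)}=\|\iota-\sK\iota\|_{L^p(\mu)}\le Cr^2+2t_p .
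\]

By \eqref{eq:K}, the moments of $|Z-Z'|$ are at most twice those of a stationary step of $\bar\sS\sP$. By \eqref{eq:S}, a step of $\bar\sS$ has $L^{2p}$ norm at most $Cr$. A step of $\sP$ has norm at most $2\|\iota-s\|_{L^{2p}(\mu)}\le C\ell+4t_{2p}$. Hence $\|Z-Z'\|_{L^{2p}}^2\le C(\ell^2+t_{2p}^2)$. Finally, for $a<a'<1/(2p)$,
\[
t_p+t_{2p}^2\le Ce^{-a'R_0^2}\le C\bigl(\ell^2+e^{-aR^2}\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:second}
Suppose Assumption~\ref{as:cells} holds, and let $0<a<1/4$. There is a constant $C$, depending only on $M$ and $a$, such that for all $h\le G^{-2}$,
\[
\Delta_h(\psi)\le CG\sqrt T\bigl(\ell^2+e^{-aR^2}\bigr).
\]
\end{theorem}

\begin{proof}
Choose $p>2$ with $a<1/(2p)$, and take the reconstruction of Lemma~\ref{lem:coupling}. For $|\theta|\le1$, apply \eqref{eq:taylor}, Jensen's inequality, and H\"older's inequality with exponent $p/2$:
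\begin{align*}
\int\epsilon_\theta^2\,d\mu_\theta
&\le2|\theta|^2\,\E\Bigl[L_\theta(Z')\bigl(|v_\phi(Z')|^2+|Z-Z'|^4e^{2|Z-Z'|}\bigr)\Bigr]\\
&\le C|\theta|^2\bigl(\|v_\phi\|_{L^p(\mu)}^2+\|Z-Z'\|_{L^{2p}}^4\bigr).
\end{align*}
Thus $N\chi_2\le CG^2T(\ell^2+e^{-aR^2})^2$, and Lemma~\ref{lem:sim}(i) applies.
\end{proof}

\begin{remark}[Discounted cost criterion]
The same proof bounds the total variation error of the first $k$ stages by $CG\sqrt{kh}\,(\ell^2+e^{-aR^2})$. Integrating against $e^{-\alpha t}$ shows that, for discount rate $\alpha>0$ and $h\le G^{-2}$, the quantization loss is at most $C\|c\|_\infty G\alpha^{-3/2}(\ell^2+e^{-aR^2})$.
\end{remark}

\section{The Number of Measurement Levels}\label{sec:levels}

\subsection{Quantizers of Optimal and Suboptimal Order}

Let $m=\lfloor n^{1/M}\rfloor$. Let $\psi_n$ be the product quantizer that cuts each coordinate at the points $\tan(\pi j/m-\pi/2)$, $1\le j<m$. It has at most $n$ cells.

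\begin{corollary}\label{cor:tan}
For all $n\ge1$ and $h\le G^{-2}$, we have $\Delta_h(\psi_n)\le C_MG\sqrt T\,n^{-2/M}$.
\end{corollary}

\begin{proof}
If $m<4$, use Theorem~\ref{thm:second} with $\ell=1$ and $R=0$. Otherwise let $\delta=\pi/m$, so that $\tan\delta\le2\delta$. For $|x|\le1/(4\delta)$,
\[
|\tan(\arctan x\pm\delta)-x|=\frac{(1+x^2)\tan\delta}{1\mp x\tan\delta}\le4\delta(1+x^2).
\]
Hence Assumption~\ref{as:cells} holds with $\ell=8\sqrt M\delta$ and $R=1/(4\delta)$. Apply Theorem~\ref{thm:second} with $a=1/8$.
\end{proof}

Lower bounds for particular quantizers follow from Theorem~\ref{thm:exact} and the next lemma. Let $\mathcal I(\psi)=\sum_ip_is_is_i^\top$ be the Fisher information of one symbol at $\theta=0$.

\begin{lemma}\label{lem:wlower}
For every $n$-level quantizer and every unit vector $e$,
\begin{align}
w(\psi)&\ge1-\sqrt{\lambda_{\min}(\mathcal I(\psi))}\ge\frac{\E|Z-s(Z)|^2}{2M}\ge\tfrac12n^{-2/M},\label{eq:fisher}\\
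w(\psi)^2&\ge\E\bigl[\bigl((e\cdot Z-\max_ie\cdot s_i)^+\bigr)^2\bigr].\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
By Jensen's inequality, $\|\sum_i\phi_i\,e\cdot s_i\|_{L^2(\mu)}^2\le e^\top\mathcal I(\psi)e$. The triangle inequality then gives the first bound in \eqref{eq:fisher}. The second follows from $1-\sqrt x\ge(1-x)/2$ and $\operatorname{tr}(\mathrm{Id}-\mathcal I(\psi))=\E|Z-s(Z)|^2$. The third is the Gaussian rate-distortion bound $\log n\ge\frac M2\log(M/\E|Z-s(Z)|^2)$. For \eqref{eq:tail}, note that $e\cdot v_\phi(z)\ge e\cdot z-\max_ie\cdot s_i$.
\end{proof}

For the sign quantizer on $\R$, the best choice of $\sum_i\phi_i(z)s_i$ is $z$ clipped to $[-\sqrt{2/\pi},\sqrt{2/\pi}]$. Hence
\[
w=\bigl\|(|Z|-\sqrt{2/\pi})^+\bigr\|_{L^2}\approx0.482,
\]
while the Fisher information bound in \eqref{eq:fisher} is about $0.202$. With many levels, the two quantities can have different orders.

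\begin{corollary}\label{cor:bad}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\psi$ cut the centered ball of radius $R\ge2$ along a grid of cubes of diameter $\ell\le1$, with the complement of the ball as one more cell. Then $w(\psi)\ge c_M(\ell^2+R^{-3/2}e^{-R^2/4})$ with $c_M>0$. Thus Theorem~\ref{thm:second} fails with a higher power of $\ell$, and it fails for $a>1/4$.
\item[(ii)] Let $M=1$ and $n\ge2$. Let $\psi$ be the Lloyd--Max quantizer, which minimizes $\E|Z-s(Z)|^2$ and so maximizes $\mathcal I(\psi)$ among $n$-level quantizers. Then, for an absolute constant $c_0>0$,
\[
\lim_{h\to0}\Delta_h(\psi)\ge H\bigl(c_0G\sqrt T\,n^{-3/2}\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The cubes meeting the unit ball contribute at least a constant times $\ell^2$ to $\E|Z-s(Z)|^2$. All centroids have norm at most $R$, since that of the overflow cell is $0$. The right side of \eqref{eq:tail} is therefore at least a constant times $R^{-3}e^{-R^2/2}$. Apply Lemma~\ref{lem:wlower} and Theorem~\ref{thm:exact}.

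(ii) We use the standard device of inserting and deleting one code point; see \cite{GLP}. Let $D_n$ be the least mean square error of $n$ code points. Any $n-1$ points leave an open interval of length $2/n$ in $[-1,1]$ empty. Inserting its midpoint shows that $D_{n-1}-D_n\ge c'n^{-3}$ for an absolute $c'>0$.

The optimal points $s_1<\dots<s_n$ are the centroids of their nearest neighbor cells. The last cell is $(t,\infty)$, where $t=(s_{n-1}+s_n)/2$. After a reflection we may assume $t\ge0$. Put $u=s_n-t$. Assigning the last cell to $s_{n-1}$ gives
\[
c'n^{-3}\le D_{n-1}-D_n\le4p_nu^2 .
\]
Given $Z>t$, the variable $Z-t$ has mean $u$ and a decreasing density. It therefore has the law of $V_1V_2$, with $V_1$ uniform on $[0,1]$ and $V_2$ independent of $V_1$ with mean $2u$.\footnote{This is Khinchine's representation: a decreasing density on $(0,\infty)$ is a mixture of uniform densities on intervals $(0,v)$.} By \eqref{eq:tail} and Jensen's inequality,
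\[
w(\psi)^2\ge p_n\,\E\bigl[((2uV_1-u)^+)^2\bigr]=\frac{p_nu^2}{6}\ge\frac{c'}{24}\,n^{-3}.
\]
Theorem~\ref{thm:exact} completes the proof.
\end{proof}

\subsection{A Lower Bound in One Fixed Model}

The models in Theorem~\ref{thm:exact} are chosen after $h$ and $\psi$. We now show that the order $n^{-2/M}$ cannot be improved when the model is fixed first. An \emph{adaptive $n$-level scheme} produces symbols
\[
I_k=\Psi_k(Z_k;I_1,\dots,I_{k-1},\omega)\in\{1,\dots,n\},
\]
with arbitrary measurable maps $\Psi_k$. It chooses $U_t$ as a measurable function of $t$, $\omega$ and the symbols $I_k$ with $kh\le t$. The encoder may thus use past symbols and actions, but not past unquantized measurements.

\begin{theorem}\label{thm:fixed}
There are a model in $\cM_G$ with smooth coefficients and $\sigma=\mathrm{Id}$, and a constant $c_*>0$, both depending only on $M,T,G$, with the following property. For every $N\ge2$, every $n\ge1$ and every adaptive $n$-level scheme $\gamma$,
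\[
J_T(\gamma)\ge J_T^*+c_*\,n^{-2/M}.
\]
\end{theorem}

\begin{proof}
Let $X=W$ in $\R^M$, let $\U$ be the closed unit ball, and put
\[
f(x)=M^{-1/2}(\sin x_1,\dots,\sin x_M),\qquad g=\varrho f,\qquad c(x,u)=\frac{|u-f(x)|^2}{4T},
\]
with $c_T=0$. The constant $0<\varrho\le\min(G,T^{-1/2})$ is fixed below. The control $\hat f_t=\E[f(W_t)\mid Y_{[0,t]}]$ is admissible, so
\begin{equation}\label{eq:excess}
J_T(\gamma)-J_T^*\ge\frac1{4T}\int_0^T\E|U_t-\hat f_t|^2\,dt .
\end{equation}
Fix $t\in[2T/3,T]$ and let $K=\lfloor t/h\rfloor$. Then $Kh\ge T/3$. For $0\le k\le K$, define
\[
\cH_k=\sigma(\omega,I_1,\dots,I_K,Z_1,\dots,Z_k),\qquad m_k=\E[f(W_t)\mid\cH_k].
\]
The action $U_t$ is $\cH_0$-measurable, and $m_k=\E[\hat f_t\mid\cH_k]$. By orthogonality,
\begin{equation}\label{eq:orth}
\E|U_t-\hat f_t|^2\ge\sum_{k=1}^K\E|m_k-m_{k-1}|^2 .
\end{equation}
Fix $k$ with $K/2<k\le K$. There are at least $T/(6h)$ such indices.

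\emph{Step 1: dependence of $m_k$ on $Z_k$.} Let $\Pi$ be the law of $W$, and regard each $\theta_j$ as a function of $W$. Let $Q^j=\{z:\Psi_j(z;I_1,\dots,I_{j-1},\omega)=I_j\}$. For $z\in\R^M$, define the probability measure
\[
\Pi_z(dW)\ \propto\ L_{\theta_k}(z)\prod_{j<k}L_{\theta_j}(Z_j)\prod_{k<j\le K}\mu_{\theta_j}(Q^j)\ \Pi(dW).
\]
The family $(\Pi_z)$ is $\cH_{k-1}$-measurable. By Bayes' rule, $\Pi_{Z_k}$ is the law of $W$ given $\cH_k$. So $m_k=m(Z_k)$, where $m(z)=\int f(W_t)\,d\Pi_z$. The Jacobian of this map is
\[
Dm(z)=\Cov_{\Pi_z}(f(W_t),\theta_k).
\]
The second half of the $k$th step lies in $[T/6,t]$. Hence, for some $c_1=c_1(M,T)>0$,
\[
\Cov_\Pi(f(W_t),\theta_k)=\frac{\varrho}{M\sqrt h}\int_{(k-1)h}^{kh}e^{-(t-u)/2}\,\frac{1-e^{-2u}}2\,du\ \mathrm{Id}\ \succeq\ 2c_1\varrho\sqrt h\,\mathrm{Id}.
\]
Write $\|\cdot\|_1$ for the $L^1$ distance between probability measures. Since $|f|\le1$ and $|\theta_k|\le\varrho\sqrt h$, the two covariance matrices differ in operator norm by at most $3\varrho\sqrt h\,\|\Pi_z-\Pi\|_1$.

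The mutual information between $W$ and $\cH_k$ is at most $\frac12\sum_j\E|\theta_j|^2\le\varrho^2T/2$. Pinsker's inequality gives $\E\|\Pi_{Z_k}-\Pi\|_1\le\varrho\sqrt T$. Differentiation in $z$ gives $\|\Pi_z-\Pi_{z'}\|_1\le2\varrho\sqrt h\,|z-z'|$. Let $R_1=4(1+\sqrt M)$, so that $\E|Z_k|\le R_1/4$. Then
\[
\E\sup_{|z|\le R_1}\|\Pi_z-\Pi\|_1\le4R_1\varrho\sqrt T .
\]
Fix $\varrho$ so that the right side is at most $c_1/12$. The event $\mathcal E\in\cH_{k-1}$ on which this supremum is at most $c_1/3$ then has probability at least $3/4$. On $\mathcal E$ we have $e^\top Dm(z)e\ge c_1\varrho\sqrt h$ for all unit vectors $e$ and all $|z|\le R_1$. Thus, on $\mathcal E$,
\begin{equation}\label{eq:expand}
|m(z)-m(z')|\ge c_1\varrho\sqrt h\,|z-z'|\qquad(|z|,|z'|\le R_1).
\end{equation}

\emph{Step 2: counting symbols.} Let $\delta=\frac12(4n)^{-1/M}$. On $\mathcal E$, define
\[
\mathcal S=\{z:\ |z|\le R_1,\ |m(z)-m_{k-1}|\le c_1\varrho\sqrt h\,\delta\},
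\]
and let $\mathcal S$ be empty off $\mathcal E$. This random set is $\cH_{k-1}$-measurable. By \eqref{eq:expand}, its diameter is at most $2\delta$, so its volume is at most $(2\delta)^M=1/(4n)$.

Condition on $W$, $\omega$ and all $Z_j$ with $j\ne k$. Then $Z_k$ has a density bounded by one. The later symbols depend on $Z_k$ only through $I_k$, so $\mathcal S$ takes at most $n$ values as $Z_k$ varies. Therefore $P(Z_k\in\mathcal S)\le1/4$.

With probability at least $1/4$, the event $\mathcal E$ occurs, $|Z_k|\le R_1$, and $Z_k\notin\mathcal S$. Consequently
\[
\E|m_k-m_{k-1}|^2\ge\tfrac14c_1^2\varrho^2h\,\delta^2 .
\]
By \eqref{eq:orth}, $\E|U_t-\hat f_t|^2\ge c_1^2\varrho^2T\delta^2/24$ for $t\in[2T/3,T]$. The theorem follows from \eqref{eq:excess}.
\end{proof}

\subsection{The Finite POMDP Approximation}

\begin{corollary}\label{cor:final}
Consider a model in $\cM_G$ and a step $h\le G^{-2}$. Let $\hat\gamma$ be optimal for the Euler--Maruyama POMDP with measurements quantized by $\psi_n$. Then
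\[
J_T(\hat\gamma)\le J_T^*+\tilde\epsilon(h)+C_MG\sqrt T\,n^{-2/M},
\]
where $\tilde\epsilon(h)\to0$ does not depend on $n$. Thus, for fixed $M,T,G$, an alphabet of size $O(\varepsilon^{-M/2})$ gives $\varepsilon$-optimal policies for all sufficiently small $h$. For the model of Theorem~\ref{thm:fixed} and any $N\ge2$, an $\varepsilon$-optimal adaptive scheme needs at least $(c_*/\varepsilon)^{M/2}$ levels.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:tan}, $\hat\gamma$ is within $C_MG\sqrt T\,n^{-2/M}$ of the optimum of the unquantized Euler--Maruyama POMDP. Apply Theorem~\ref{thm:DPY}. The last statement follows from Theorem~\ref{thm:fixed}.
\end{proof}

\section{Conclusion}

For bounded sensors and costs, the measurement alphabet of a finite POMDP approximation need not grow as the time step decreases. When normalized increments are quantized one at a time, the best order of the loss that holds for all models is $n^{-2/M}$. A single smooth model already forces this order, even for adaptive quantizers. For a fixed quantizer, the limiting worst-case loss is determined exactly by the transport cost $w(\psi)$. This cost is sensitive to the outermost cells, which is why maximizing Fisher information gives the wrong order for scalar measurements. We have not determined the best constant in the asymptotics of the smallest $w(\psi)$ over $n$-level quantizers.

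\end{document}
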